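# Sharp Bounds Relating Equivalence Constraints to Multiclass Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of $M$-class hypotheses induces a binary family on pairs of datapoints, which records whether the two points receive the same label. Bar-Hillel and Weinshall proved that the Natarajan dimension $S_N$ of the first family and the VC dimension $S_{VC}$ of the second satisfy $S_N/\binom M2-1\le S_{VC}\le 4.87\,S_N\log_2(M+1)$. We find the optimal form of both sides.

On the left, we determine the least possible value of $S_{VC}$ exactly, for every $S_N$ and $M$. The loss turns out to be additive, and at most $M-1$. On the right, we show that the best possible factor is $2\log_2M+\log_2\log_2M+O(1)$. The main step is a construction showing that both terms are necessary. We also obtain the asymptotically optimal constant in the accompanying inequality between the errors of the two problems.

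## 1 Introduction

A multiclass hypothesis divides an input space $X$ into at most $M$ classes and gives each class a name. An equivalence constraint ignores the names, and says only whether two datapoints share a class. Learning from such constraints is a binary problem over $X\times X$. Bar-Hillel and Weinshall [1] compared this problem with the original one, showing that their errors control each other, and that their dimensions satisfy

$$\frac{S_N}{\binom M2}-1\;\le\;S_{VC}\;\le\;4.87\,S_N\log(M+1).\tag{1}$$

Here $S_N$ is the Natarajan dimension [12] of the multiclass family, $S_{VC}$ is the VC dimension of the induced binary family, and logarithms are to base 2. Both sides of (1) build on the comparison of multiclass dimensions in [2]. We know of no later improvement of either side.

Multiclass learning itself is now much better understood. The DS dimension characterizes learnability [3], yields the optimal sample complexity [13], and admits an exact Sauer lemma [9]. The DS dimension can be larger than $S_N$, however, so these results do not settle the dependence on $M$ in (1).

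For the Natarajan dimension the basic counting tool remains the lemma of Haussler and Long [10]. In dimension $d$ its dependence on the number of labels is $M^{2d}$, while the examples in [10] give $M^d$. Fischer and Matoušek [8] improved these examples by a factor smaller than $M$, and Coulter, Matthews and Timmons [5] reached $M^{5/3}$ for $d=1$. The tightness of (1) is a more demanding question than the size of a family. The hypotheses must be told apart by equality tests alone, and every outcome of the tests must occur.

In this paper we replace (1) by

$$S_N-(M-1)\;\le\;S_{VC}\;\le\;\bigl(\Lambda(M)+4\bigr)S_N,\qquad \Lambda(M)=2\log M+\log\log M,\tag{2}$$

and prove that little more can be said. In Section 2.3 we compute the exact minimum of $S_{VC}$ given $S_N$ and $M$. It equals the left side of (2) whenever $S_N\ge\binom M2$. The right side of (2) comes from the counting argument of [1, 2], solved more carefully. Our main result, proved in Section 3, is that this count is essentially attained. For all $d$ and $M$ there is a family with $S_N\le d$ and

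$$S_{VC}\;\ge\;d\bigl(\Lambda(M)-14\bigr)-O\bigl(\sqrt{d\log(2d)}\,\log M\bigr).$$

Hence the optimal factor on the right is $\Lambda(M)+O(1)$, including the term $\log\log M$.

We also revisit the errors. Let $e_o$ be the error in the original space under the best matching of labels, and $e_{pr}$ the error in the product space. It is shown in [1] that $e_o\le\sqrt{2Me_{pr}}$. In Section 2.2 we prove

$$e_o\le\sqrt{Me_{pr}/2},$$

where $M$ cannot be replaced by any number below $M-1$. The same short argument removes the smallness condition from the linear bound $e_o\le e_{pr}/K$ of [1], in which $K$ is the smallest class probability. Related linear comparisons for nearby partitions were obtained by Meilă [11].

## 2 From multiclass families to families on pairs

Section 2.1 fixes the notation and states the two classical theorems we use. Section 2.2 compares the errors of the two problems, and Section 2.3 compares their dimensions.

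### 2.1 The original space and the product space

We use the following notation.

- $X$ is the input space, and $M\ge2$ is the number of available labels.
- $\mathcal H$ is a family of functions from $X$ to a fixed set of $M$ labels.
- $\bar h(x,y)=1_{h(x)=h(y)}$, and $\bar{\mathcal H}=\{\bar h:h\in\mathcal H\}$.
- For a distribution $D$ on $X$, the errors are $e(h,c)=D(h\ne c)$ and $e(\bar h,\bar c)=(D\times D)(\bar h\neq\bar c)$.
- $S_N(\mathcal H)$ is the largest $d$ for which there are points $x_1,\dots,x_d$ and two-element label sets $A_1,\dots,A_d$ such that $\mathcal H$ realizes all of $A_1\times\dots\times A_d$ on these points. We call such points *N-shattered*.
- $S_{VC}(\bar{\mathcal H})$ is the VC dimension of $\bar{\mathcal H}$ over $X\times X$.
- $[n]=\{1,\dots,n\}$.

**Turán's theorem [14].** For $a\in[M]$, let $T(M,a)$ be the number of edges in a disjoint union of $a$ cliques which have $M$ vertices in total and whose sizes differ by at most one. A graph on $M$ vertices with independence number $a$ has at least $T(M,a)$ edges.

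**The Haussler–Long lemma [10].** If $S_N(\mathcal H)\le d$, then $\mathcal H$ has at most $\sum_{i=0}^d\binom ni\binom M2^i$ different restrictions to any $n$ points.

### 2.2 The connection between the two errors

**Theorem 1.** *Let $c,h$ be $M$-class hypotheses. Let $e_{pr}=e(\bar h,\bar c)$, and let $e_o$ be the minimum of $e(J\circ h,c)$ over permutations $J$ of the labels. Let $K$ be the smallest positive probability of a class of $c$. Then*

$$e_o\le\min\left\{\sqrt{\frac{Me_{pr}}2},\ \frac{e_{pr}}K\right\}.$$

*Proof.* Relabel $h$ optimally, and put $p_{ij}=D(c=i,h=j)$. Let $a_i=\sum_{j\ne i}p_{ij}$ and $b_j=\sum_{i\ne j}p_{ij}$, so that $\sum_i a_i=\sum_j b_j=e_o$. Two points contribute to $e_{pr}$ when their cells in the matrix $(p_{ij})$ share a row or a column, but not both. Therefore

$$\begin{aligned}e_{pr}&=\sum_i(p_{ii}+a_i)^2+\sum_j(p_{jj}+b_j)^2-2\sum_{i,j}p_{ij}^2\\&=\sum_ia_i^2+\sum_jb_j^2+2\sum_{i\ne j}p_{ij}(p_{ii}+p_{jj}-p_{ij}).\end{aligned}\tag{3}$$

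Exchanging two labels of $h$ does not reduce the error, so $p_{ii}+p_{jj}\ge p_{ij}+p_{ji}$. The last sum in (3) is thus nonnegative, and the Cauchy–Schwarz inequality gives $e_{pr}\ge2e_o^2/M$.

Using also $b_j\ge p_{ij}$, we get from (3)

$$e_{pr}-\sum_i(p_{ii}+a_i)a_i=\sum_{i\ne j}p_{ij}\,(b_j+p_{ii}+2p_{jj}-2p_{ij})\ge0.$$

Whenever $a_i>0$ we have $p_{ii}+a_i\ge K$. Hence $e_{pr}\ge Ke_o$. □

If $p_{ij}=1/M^2$ for all $i,j$, then $e_o=(M-1)/M$ and $e_{pr}=2(M-1)/M^2$. In this example $e_o=\sqrt{(M-1)e_{pr}/2}$, so the constant in the first bound is asymptotically optimal.

### 2.3 The connection between the two dimensions

For $d\ge1$, define

$$v(d,M)=\min\{S_{VC}(\bar{\mathcal H}):S_N(\mathcal H)=d\},\qquad V(d,M)=\sup\{S_{VC}(\bar{\mathcal H}):S_N(\mathcal H)\le d\},$$

where $\mathcal H$ ranges over all $M$-class families on all input spaces. Thm. 2 determines $v$, and Thm. 3 bounds $V$ from above.

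The proof of the left side of (1) pairs N-shattered points whose label sets $A_i$ are equal. We use the fact that one common label is enough.

**Theorem 2.** *Let $\alpha$ be the smallest $a\in[M]$ with $T(M,a)\le d$. Then*

$$v(d,M)=d-M+\alpha.$$

*Proof.* Let $x_1,\dots,x_d$ be N-shattered with label sets $A_1,\dots,A_d$. View these sets as the edges of a multigraph on the $M$ labels. By Turán's theorem it has an independent set of size at least $\alpha$. The complement $C$ of that set meets every $A_i$, and $|C|\le M-\alpha$.

Choose $\kappa_i\in A_i\cap C$ for each $i$, and group the points by the value of $\kappa_i$. In each group select one point as an anchor, and pair it with every other point of the group. This gives at least $d-M+\alpha$ pairs.

These pairs are shattered. Give each anchor its label $\kappa_i$. Give each remaining point $x_j$ the label $\kappa_j$ if its pair should have value 1, and the other label of $A_j$ if its pair should have value 0. Some hypothesis realizes these choices.

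For the reverse inequality, take the union of $\alpha$ cliques that defines $T(M,\alpha)$. Since $T(M,M-1)=1\le d$, we have $\alpha<M$, so this graph has an edge. Repeat that edge until there are $d$ edges. Let $X$ be the set of these $d$ edges, and let $\mathcal H$ consist of all functions that send each edge to one of its endpoints. Then $S_N(\mathcal H)=d$.

Regard a set of pairs shattered by $\bar{\mathcal H}$ as a graph with vertex set $X$. An equivalence relation cannot fail on exactly one pair of a cycle, including a cycle of length one or two. So this graph is a forest.

Choose $h\in\mathcal H$ with $\bar h=1$ on all the pairs. It is constant on every component of the forest, isolated points included. The values of $h$ meet every edge of the union of cliques, so they omit at most one label from each clique. There are consequently at least $M-\alpha$ components, and the forest has at most $d-M+\alpha$ edges. □

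**Corollary 1.** *Every family satisfies $S_{VC}\ge S_N-(M-1)$, and equality is attained for every value $S_N\ge\binom M2$. Moreover, the divisor $\binom M2$ in (1) can be replaced by $M/2$, but not by any positive number below $\lfloor M/2\rfloor$.*

*Proof.* We always have $\alpha\ge1$, with equality when $d\ge\binom M2$. This proves the first claim.

If $S_{VC}\ge1$, then $S_N\le S_{VC}+M-1\le\frac M2(S_{VC}+1)$. If $S_{VC}=0$, the label sets of N-shattered points are pairwise disjoint, since a common label gives a shattered pair. So $S_N\le M/2$ in this case. Finally, $\lfloor M/2\rfloor$ points with disjoint label sets give $S_N=\lfloor M/2\rfloor$ and $S_{VC}=0$. □

**Theorem 3.** *For all $d\ge1$ and $M\ge2$, we have $V(d,M)\le d(\Lambda(M)+4)$.*

*Proof.* We count as in [1, 2]. Suppose that $n\ge d$ pairs are shattered. They involve at most $2n$ points, on which $\mathcal H$ has at least $2^n$ restrictions. The Haussler–Long lemma gives

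$$2^n\le\left(\frac{2\mathrm en}d\right)^d\binom M2^d.\tag{4}$$

We solve this inequality for $n/d$ in Appendix A. □

## 3 From cube-free sets of words to extremal families

In this section we show that Thm. 3 is optimal up to the value of its additive constant.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $d\ge1$ and $M\ge2$,*

$$V(d,M)\ge d\bigl(\Lambda(M)-14\bigr)-C\sqrt{d\log(2d)}\,\log M.$$

Inequality (4) indicates what a construction must achieve. Each unit of Natarajan dimension has to carry two labels, worth $2\log M$ bits. It must also carry a choice among about $\log M$ datapoints, worth $\log\log M$ bits.

Section 3.1 supplies the two labels. It builds words with almost $2d$ letters in which no $d+1$ binary choices can be made independently. Section 3.2 turns the words into hypotheses, and adds the choice of datapoint at no cost in dimension. Section 3.3 gives a separate bound for small $d$.

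### 3.1 Building a cube-free set of words

Consider words of length $N$ over a finite alphabet. A *token* is a pair consisting of a position and a letter. We identify a word with the set of its $N$ tokens.

A *$(d+1)$-cube* of a set of words $W$ consists of $2(d+1)$ distinct tokens, arranged in $d+1$ pairs, such that every choice of one token from each pair is contained in some word of $W$. The two tokens of a pair may have different positions. This freedom will be needed in Section 3.2.

Throughout this subsection $Q$ is an abelian group of order $q\ge2$, and $d,G,r,N$ are integers satisfying

$$1\le r\le G,\qquad G+r=d+1,\qquad N=2G,\qquad r^2\ge2G\log(2d+4).\tag{5}$$

The first lemma is a first moment argument, in the tradition of the random lower bounds for the box problem of Erdős [7]. The randomness is placed on short subwords.

**Lemma 1.** *There is a set $W_0\subseteq Q^N$ with no $(d+1)$-cube and with $|W_0|\ge q^N/(2Nq)$.*

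*Proof.* Put $A=2^r\binom{d+1}r$ and $B=\binom Nr$. Since $1+x\ge2^x$ on $[0,1]$,

$$\frac AB=\prod_{j=0}^{r-1}\frac{2G+2r-2j}{2G-j}\ge\left(1+\frac r{2G}\right)^r\ge2^{r^2/(2G)}\ge2d+4.$$

There are $Nq$ tokens. Declare each set of $r$ tokens *allowed*, independently, with probability $p=(Nq)^{-1/B}$. Let $W_0$ consist of the words all of whose $r$-subsets are allowed. The expected density of $W_0$ in $Q^N$ is $p^B=1/(Nq)$.

Fix $2(d+1)$ distinct tokens arranged in pairs. There are exactly $A$ sets consisting of $r$ of these tokens with at most one from each pair. If the tokens form a cube of $W_0$, all $A$ sets are allowed. By the union bound, the probability that $W_0$ has a $(d+1)$-cube is at most

$$(Nq)^{2d+2}p^A\le(Nq)^{-2}.$$

Consider the random variable that equals the density of $W_0$ when there is no such cube, and equals zero otherwise. Its expectation is at least $(Nq)^{-1}-(Nq)^{-2}\ge1/(2Nq)$. Some outcome attains this value. □

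A dense set does not suffice for shattering, where no pattern may be missing. We recover all of $Q^N$ by attaching a short tag to each letter. The proof uses two standard devices from coding theory, covering by random translates and the greedy Gilbert–Varshamov construction (see [4]).

**Lemma 2.** *Let $R$ be a positive integer with $(R/4)^G\ge2N^2q^2$. There is a set $W\subseteq(Q\times\mathbb Z_R)^N$ with no $(d+1)$-cube whose projection to $Q^N$ is onto.*

*Proof.* Put $J=2N^2q^2$, and take $J$ independent uniformly random translates of $W_0$. The expected number of uncovered words is at most

$$q^N\left(1-\frac1{2Nq}\right)^J\le q^N\mathrm e^{-Nq}<1.$$

Fix translates $W_1,\dots,W_J$ that cover $Q^N$. A translation permutes the tokens, so no $W_j$ has a $(d+1)$-cube.

Next choose vectors $\tau^1,\dots,\tau^J\in\mathbb Z_R^N$, any two of which agree in fewer than $G$ positions. This can be done greedily. Each chosen vector excludes at most $\binom{2G}GR^G\le(4R)^G$ vectors, and $R^{2G}/(4R)^G\ge J$. Define

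$$W=\bigcup_{j=1}^J\Bigl\{\bigl((w_1,\tau^j_1),\dots,(w_N,\tau^j_N)\bigr):w\in W_j\Bigr\}.$$

Its projection to $Q^N$ is onto.

Suppose that $W$ has a $(d+1)$-cube, and fix a witnessing word for each of the $2^{d+1}$ choices of tokens. If two choices differ in just one pair, their witnesses share $d$ tokens. Their tag vectors then agree in at least $d\ge G$ positions, and are therefore equal.

Any two choices are connected by such single changes, so all the witnesses have the same tag vector $\tau^j$. In particular, the tag of each token of the cube is determined by its position. Erasing the tags thus leaves the tokens distinct, and produces a $(d+1)$-cube of $W_j$. This is a contradiction. □

### 3.2 Shattering pairs using a cube-free set

We now store a whole letter in each label. Labels that reveal information about the hypothesis are a familiar way of keeping the Natarajan dimension small; see for example [6]. Here the datapoints are divided into $G$ blocks, and each block uses two letters of a word. In each block, one pair of datapoints may switch from the first letter to the second. This switch is the source of the term $\log\log M$.

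**Lemma 3.** *Let $k\ge1$, $R\ge2$, $Q=\{0,1\}^k$ and $s=\lfloor\log(k+1)\rfloor$. Suppose that $W\subseteq(Q\times\mathbb Z_R)^{2G}$ has no $(d+1)$-cube and projects onto $Q^{2G}$. Then there is a family $\mathcal H$ with $2^{k+1}R$ labels such that*

$$S_N(\mathcal H)\le d,\qquad S_{VC}(\bar{\mathcal H})\ge G(2k+s).$$

*Proof.* Put $\ell=k+s$ and $L=\ell+k$. We use a lengthened Hamming code [4]. Take an $s\times\ell$ matrix over $\mathbb F_2$ whose columns include all $2^s-1\le k$ nonzero vectors. Its kernel has $2^k$ elements, and every vector in $\{0,1\}^\ell$ is within Hamming distance one of the kernel. Let $\phi$ be a bijection from $Q$ to the kernel.

*Labels.* Index the positions of a word by $(g,u)\in[G]\times\{1,2\}$. We call $g$ the *block* and $u$ the *type*. A token is then a tuple $(g,u,z,t)$ with $z\in Q$ and $t\in\mathbb Z_R$. Its *label* is $(u,z,t)$, so there are $2^{k+1}R$ labels. For $i\in[L]$, define

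$$\beta_i(u,z)=\begin{cases}\phi(z)_i&\text{if }u=1\text{ and }i\le\ell,\\ z_{i-\ell}&\text{if }u=2\text{ and }i>\ell,\\ 1&\text{otherwise,}\end{cases}\qquad\quad \pi_i(u,z,t)=\bigl(u,\,z,\,t+1-\beta_i(u,z)\bigr).$$

The map $\pi_i$ is a permutation of the labels. It fixes $(u,z,t)$ exactly when $\beta_i(u,z)=1$.

*Hypotheses.* The input space consists of distinct points $x_{g,i}$ and $y_{g,i}$, for $g\in[G]$ and $i\in[L]$. A hypothesis is specified by a word $w\in W$ and, for each block $g$, an *exception set* $F_g$. The permitted exception sets are

$$\emptyset,\qquad\{y_{g,i}\},\qquad\{x_{g,i},y_{g,i}\}\qquad(i\le\ell).\tag{6}$$

Every point of block $g$ *reads* one of the two tokens of $w$ in that block. It reads the token of type 2 if its index $i$ exceeds $\ell$ or if it belongs to $F_g$. Otherwise it reads the token of type 1.

The hypothesis gives $x_{g,i}$ the label of the token that $x_{g,i}$ reads. It gives $y_{g,i}$ the image under $\pi_i$ of the label of the token that $y_{g,i}$ reads. Let $\mathcal H$ be the family of all these hypotheses.

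*The $GL$ pairs $(x_{g,i},y_{g,i})$ are shattered.* Prescribe $L$ bits in each block. Choose $z_{g,2}$ equal to the last $k$ of them. Choose $z_{g,1}$ so that $\phi(z_{g,1})$ differs from the first $\ell$ in at most one place. Some word $w\in W$ projects to $(z_{g,u})_{g,u}$.

With $F_g=\emptyset$, the pairs of block $g$ take the values $(\phi(z_{g,1}),z_{g,2})$. At most one of these values is wrong, and its index $i$ is at most $\ell$. We correct it as follows.

- If the prescribed value is 0, take $F_g=\{y_{g,i}\}$. The two labels then have different types.
- If the prescribed value is 1, take $F_g=\{x_{g,i},y_{g,i}\}$. Both points then read the token of type 2, whose label is fixed by $\pi_i$.

No other pair is affected, so every pattern is realized.

*The Natarajan dimension is at most $d$.* Suppose that $d+1$ points are N-shattered. Since each $\pi_i$ is a permutation, the label at a given point determines the token which that point reads, and conversely. We thus obtain two distinct tokens for each of the $d+1$ points. Every choice of one token per point is contained in a word of $W$. If all $2(d+1)$ tokens are distinct, they form a $(d+1)$-cube, contrary to assumption.

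Otherwise, two different points $a,a'$ have token pairs $\{\theta,\eta\}$ and $\{\theta,\eta'\}$ with a common token $\theta$. The two points then lie in the same block $g$. Under some hypothesis $a$ reads $\eta$ while $a'$ reads $\theta$. So $\eta$ and $\theta$ are distinct tokens of one word in one block, and hence have different types. In the same way $\eta'$ and $\theta$ have different types.

It follows that all four combinations of types are read at $(a,a')$ by hypotheses in $\mathcal H$. Each of the two points can read type 1, so both have index at most $\ell$. They can read type 2 simultaneously, so (6) forces $\{a,a'\}=\{x_{g,i},y_{g,i}\}$ for some $i$. But no exception set contains $x_{g,i}$ without $y_{g,i}$. One of the four combinations is therefore missing, a contradiction. □

Thm. 4 follows by applying Lemmas 2 and 3 with $r$ of order $\sqrt{d\log d}$ and with $k$ as large as the number of labels permits. The parameters are checked in Appendix B. Combining Thms. 3 and 4 gives the following.

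**Corollary 2.** *Let $f(M)$ be the smallest number such that $S_{VC}(\bar{\mathcal H})\le f(M)S_N(\mathcal H)$ for every $M$-class family. Then*

$$\Lambda(M)-14\le f(M)\le\Lambda(M)+4.$$

*Moreover, $V(d,M)=(2+o(1))\,d\log M$ as $\min(d,M)\to\infty$, and*

$$V(d,M)=d\,\bigl(2\log M+\log\log M+O(1)\bigr)$$

*uniformly in the range $d/\log(2d)\ge(\log M)^2$.*

*Proof.* We have $f(M)=\sup_dV(d,M)/d$. Divide the bounds of Thms. 3 and 4 by $d$. The remainder in Thm. 4 becomes $C\sqrt{\log(2d)/d}\,\log M$. As $d\to\infty$, this tends to zero for fixed $M$ and is $o(\log M)$ uniformly in $M$. In the stated range it is at most $C$. □

### 3.3 Shattering pairs in small dimension

Thm. 4 gives no information when $d$ is small. For this case we adapt the point–line incidence example used by Fischer and Matoušek [8].

**Theorem 5.** *For all $d\ge1$ and $M\ge2$, we have $V(d,M)\ge3d\,\lfloor(\log M-1)/2\rfloor$.*

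*Proof.* Let $k=\lfloor(\log M-1)/2\rfloor$, which we may assume positive, and let $q=2^k$. A hypothesis is specified by a point of the plane $\mathbb F_q^2$ and the slope of a nonvertical line through it. Write these as $3k$ arbitrary bits $b_1,\dots,b_{3k}$, of which the first $2k$ describe the point.

Let $o_i\in\mathbb F_q^2$ be the point if $i\le2k$, and the slope and intercept of the line otherwise. Set $h(x_i)=(o_i,1)$ and $h(y_i)=(o_i,b_i)$. This uses $2q^2\le M$ labels and shatters the $3k$ pairs $(x_i,y_i)$.

The label at $x_i$ or at $y_i$ determines $o_i$ and is determined by it. Two datapoints that show the same object therefore cannot be N-shattered. Neither can two that show different objects, since two distinct points do not both lie on two distinct lines. Hence $S_N\le1$. The product of $d$ copies of this family, on disjoint input spaces, has $S_N\le d$ and shatters $3kd$ pairs. □

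## 4 Concluding remarks

Passing from class labels to equivalence constraints lowers the dimension by at most $M-1$, and Thm. 2 gives the exact worst case. The same passage can raise the dimension by a factor of $2\log M+\log\log M+O(1)$, and by no more. A better comparison must therefore use further properties of the family.

Two questions are left open. We have not determined the additive constant in Corollary 2, and we made no attempt to optimize the values 14 and 4. Also, for a fixed small $d$ our bounds only place the coefficient of $d\log M$ between $3/2$ and $2$.

## References

1. A. Bar-Hillel and D. Weinshall. Learning with equivalence constraints, and the relation to multiclass learning. In Proc. COLT, 2003.
2. S. Ben-David, N. Cesa-Bianchi, D. Haussler, and P. M. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *Journal of Computer and System Sciences*, 50:74–86, 1995.
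3. N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In Proc. FOCS, 2022.
4. G. Cohen, I. Honkala, S. Litsyn, and A. Lobstein. *Covering Codes*. North-Holland, 1997.
5. R. S. Coulter, R. W. Matthews, and C. Timmons. Planar polynomials and an extremal problem of Fischer and Matoušek. *Journal of Combinatorial Theory, Series B*, 128, 2018.
6. A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *Journal of Machine Learning Research*, 16:2377–2404, 2015.
7. P. Erdős. On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 2:183–190, 1964.
8. P. Fischer and J. Matoušek. A lower bound for families of Natarajan dimension $d$. *Journal of Combinatorial Theory, Series A*, 95, 2001.
9. S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.
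10. D. Haussler and P. M. Long. A generalization of Sauer's lemma. *Journal of Combinatorial Theory, Series A*, 71:219–240, 1995.
11. M. Meilă. Local equivalences of distances between clusterings: a geometric perspective. *Machine Learning*, 86, 2012.
12. B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4:67–97, 1989.
13. C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
14. P. Turán. On an extremal problem in graph theory (in Hungarian). *Matematikai és Fizikai Lapok*, 48:436–452, 1941.

## A Completion of the proof of Thm. 3

Put $\rho=n/d$ and $m=\log M\ge1$. Inequality (4) reads

$$2^\rho/\rho\le\mathrm eM(M-1).$$

Let $\rho_0=\Lambda(M)+4$. Then $6\le\rho_0\le3m+4$, and

$$\frac{2^{\rho_0}}{\rho_0}\ge\frac{16m}{3m+4}\,M^2.$$

For $M\ge4$, the right side is at least $\frac{16}5M^2>\mathrm eM^2$. For $M\in\{2,3\}$, it is at least $\frac{16}7M^2>\frac23\mathrm eM^2\ge\mathrm eM(M-1)$. The function $2^x/x$ is increasing for $x\ge2$, so in both cases $\rho<\rho_0$. □

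## B Completion of the proof of Thm. 4

Write $m=\log M$ and $\Lambda=\Lambda(M)$, and note that $\Lambda\le3m$. If $\Lambda\le14$, there is nothing to prove. We may therefore assume $\Lambda>14$, which implies $m>5.7$. We may also assume that $d$ exceeds any fixed absolute constant $d_0$, because the claimed bound is nonpositive when $d\le d_0$ and $C\ge3\sqrt{d_0}$.

Set

$$r=\Bigl\lceil\sqrt{2d\log(2d+4)}\,\Bigr\rceil,\qquad G=d+1-r,\qquad N=2G,\qquad\gamma=\frac{1+2\log N+2m}G.$$

For large $d_0$ we have $r\le G\le d$, so (5) holds. Since $\gamma/m\le(3+2\log(2G))/G$, we can also choose $d_0$, independently of $M$, so that $\gamma\le m/25$. Now set

$$R=2^{2+\lceil\gamma\rceil},\qquad k=\lfloor m\rfloor-3-\lceil\gamma\rceil,\qquad q=2^k.$$

Then $k>m-5-\gamma$, and so

$$k+1>0.96\,m-4>m/4>1.$$

In particular $k\ge1$. Furthermore,

$$2^{k+1}R=2^{\lfloor m\rfloor}\le M,\qquad(R/4)^G\ge2^{\gamma G}=2N^2M^2\ge2N^2q^2.$$

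Lemma 2 therefore applies with $Q=\mathbb F_2^k$. Lemma 3 then gives a family with at most $M$ labels and $S_N\le d$ that shatters $G(2k+s)$ pairs.

Here $s>\log(k+1)-1>\log m-3$, so $2k+s>\Lambda-13-2\gamma$. Using $d-r\le G\le d$, we obtain

$$\begin{aligned}V(d,M)&\ge G(\Lambda-13)-2\gamma G\\&\ge d(\Lambda-13)-3rm-2\bigl(1+2\log(2d)+2m\bigr).\end{aligned}$$

The last two terms are $O\bigl(\sqrt{d\log(2d)}\,m\bigr)$ with an absolute implied constant. This proves the theorem. □
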